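# A Short Proof of Asymptotic Optimality for Adaptive Filtering with Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of G. Yin's theorem on the adaptive filter that averages both its iterates and its observations, with gain $n^{-\gamma}$, $1/2<\gamma<1$. The signals are assumed strictly stationary, with fourth moments and a positive definite correlation matrix. Their centered second-order products are assumed to have conditional mean zero beyond a fixed lag. These conditions are implied by Yin's. Under them the filter converges almost surely, and its averaged error is asymptotically equivalent to the least-squares error. For ergodic signals the limit law is normal with the optimal covariance; in general it is a mixture of normal laws. The proof compares the noise with the running maximum of the error. It needs no Liapunov function, no products of random matrices and no moment bound on the iterates.

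**Keywords.** adaptive filtering, averaging, martingales, asymptotic optimality.

**Mathematics subject classification.** 93E11, 62L20, 60G35, 60F05.

## 1 Introduction

This note concerns the recursive estimation of the best linear predictor of a signal $y_n\in\mathbb R$ from a vector $\varphi_n\in\mathbb R^r$. The pairs $(\varphi_n,y_n)$ form a stationary sequence with

$$E\varphi_n\varphi_n'=R>0,\qquad E\varphi_ny_n=q, \tag{1.1}$$

where the prime denotes transposition. The parameter sought is $\theta=R^{-1}q$.

Yin [1] proposed an algorithm for this problem, his Algorithm II, in which both the iterates and the observations are averaged. His main result, Theorems 4.1 and 4.4 of [1], is that under moment and moving-average conditions the algorithm converges with probability one (w.p.1) and its average is asymptotically normal with optimal covariance.

His proof has three stages:

1. a comparison with the standard adaptive filter, whose convergence is taken from the literature;
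2. a mean-square estimate, obtained from a Liapunov function with three perturbations;
3. an expansion of the averaged error, followed by estimates of its cross moments.

Our aim is a simpler proof under the same or weaker conditions. Let $w_n$ be the larger of $1$ and the largest error up to time $n$. We show that the accumulated noise is $o(n^\beta w_n)$ for any $\beta\in(1/2,\gamma)$. The algorithm multiplies this noise by $n^{-\gamma}$, so the next error is $o(w_n)$. Thus the error eventually stops setting records, and it tends to zero. A second use of the same noise estimate leads to the limit law. The only non-elementary tools are the martingale convergence theorem, the ergodic theorem and the martingale central limit theorem.

Section 2 recalls the notion of optimality and the earlier work. Section 3 states the algorithm, and Section 4 contains the results and proofs. Section 5 discusses two corrections needed in the printed statement of [1, Theorem 4.4], concerning ergodicity and a summation limit.

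## 2 Asymptotic optimality

Put $\xi_n=\varphi_n(y_n-\varphi_n'\theta)$. The least-squares estimate $\theta_n^{LS}$ satisfies

$$\sqrt n(\theta_n^{LS}-\theta)=\Big(\frac1n\sum_{i=1}^n\varphi_i\varphi_i'\Big)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi_i$$

whenever the inverse exists. For the ergodic signals considered below, its limiting covariance is $R^{-1}\Sigma_0R^{-1}$, where $\Sigma_0$ is the long-run covariance of $\{\xi_n\}$. As in [1], we call an algorithm asymptotically optimal if it attains this covariance with the scaling $\sqrt n$.

Ruppert [2] and Polyak [3] found that such optimality can be reached without estimating a matrix, by averaging the iterates of a recursion with slowly decreasing gains. See also Polyak and Juditsky [4] and, for linear regression, Györfi and Walk [5]. Averaging the observations as well is due to Bather [6]. His scheme was studied for root finding by Schwabe [7], Schwabe and Walk [8], and Yin and Yin [9]. These papers and [1] are the closest earlier work. We have not had access to the full texts of [7]–[9], so our detailed comparison is with [1].

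The individual devices used below are known. The identities in Section 3 are forms of (4.6) and (4.15) in [1]. The martingale decomposition is Gordin's [10], and combining such a decomposition with summation by parts is standard in stochastic approximation [11]. Lemma 4.2 is a simple relative of Chung's lemma [12]. Tsitsiklis [13] proved boundedness of iterates by rescaling the noise with a running maximum. Subtracting an auxiliary linear recursion driven by the noise is also familiar; see [13] and the recent elementary treatment of contractive recursions by Chandak [14].

What we contribute is the observation that, for Yin's algorithm, these devices reduce both convergence and optimality to one pathwise estimate, Lemma 4.4.

## 3 The algorithm with averaging

Fix $\gamma\in(1/2,1)$ and an initial value $\theta_1$. The algorithm is

$$\theta_{n+1}=\bar\theta_n+\frac1{n^\gamma}\sum_{i=1}^n\varphi_i(y_i-\varphi_i'\theta_i),\qquad \bar\theta_n=\frac1n\sum_{i=1}^n\theta_i. \tag{3.1}$$

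We write $|\cdot|$ for the Euclidean norm and the associated operator norm. Set

$$x_n=\theta_n-\theta,\qquad w_n=\max(1,|x_1|,\dots,|x_n|),\qquad A_n=\varphi_n\varphi_n'-R,$$

$$T_n=\sum_{i=1}^nx_i,\qquad Y_n=\sum_{i=1}^n(\xi_i-A_ix_i).$$

### 3.1 A recursion for the summed error

Since $\varphi_i(y_i-\varphi_i'\theta_i)=\xi_i-A_ix_i-Rx_i$, equation (3.1) reads

$$x_{n+1}=\frac{T_n}{n}+\frac{Y_n-RT_n}{n^\gamma}. \tag{3.2}$$

Adding $T_n$ gives

$$T_{n+1}=P_nT_n+n^{-\gamma}Y_n,\qquad P_n=(1+1/n)I-n^{-\gamma}R. \tag{3.3}$$

The matrix $P_n$ is deterministic, symmetric, and commutes with $R$. Let $c$ be half the smallest eigenvalue of $R$. Because $\gamma<1$,

$$|P_n|\le1-cn^{-\gamma}\quad\text{for all large }n. \tag{3.4}$$

### 3.2 The size of one step

Write $\bar x_n=T_n/n$. For $n\ge2$, equation (3.1) and the definition of the average give

$$x_{n+1}-\bar x_n=(1-1/n)^\gamma(x_n-\bar x_{n-1})+n^{-\gamma}(\xi_n-\varphi_n\varphi_n'x_n),$$

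$$x_n-\bar x_n=(1-1/n)(x_n-\bar x_{n-1}).$$

Subtract the second identity from the first. Since $0\le(1-1/n)^\gamma-(1-1/n)\le1/n$ and $|x_n-\bar x_{n-1}|\le2w_n$, we obtain

$$|x_{n+1}-x_n|\le n^{-\gamma}L_nw_n,\qquad L_n=2+|\xi_n|+|\varphi_n|^2. \tag{3.5}$$

This also holds for $n=1$, because $x_2-x_1=\xi_1-\varphi_1\varphi_1'x_1$.

## 4 Convergence and rates of convergence

### 4.1 Assumptions

We index the signals by all integers and write $E_n$ for conditional expectation given $\mathcal F_n=\sigma\{(\varphi_j,y_j):j\le n\}$.

**(H1)** The sequence $\{(\varphi_n,y_n)\}$ is strictly stationary, satisfies (1.1), and has $E|\varphi_n|^4+E|y_n|^4<\infty$.

**(H2)** There is an integer $m\ge0$ such that $E_{n-m-1}A_n=0$ and $E_{n-m-1}\xi_n=0$ for all $n$.

*Remark.* Condition (A1) of [1] is (H1) with moments of order $4+\delta$. Condition (A2) of [1] makes $A_n$ and $\varphi_ny_n-q$ moving averages of order $m$ of martingale differences. As in the proofs in [1], these are martingale differences for a common filtration to which the signals are adapted. Since $\xi_n=(\varphi_ny_n-q)-A_n\theta$, the tower property gives (H2). If the signals are given only for $n\ge1$, (H2) passes to their two-sided stationary extension by stationarity and martingale convergence.

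In the proofs we take $\theta_1$ deterministic, so that $x_n$ and $w_n$ are $\mathcal F_{n-1}$-measurable. This loses nothing. The iterates are affine in $\theta_1$, so a run with random initial value is a random affine combination of $r+1$ runs with deterministic initial values. Theorem 4.1 and Proposition 4.5 are preserved by such combinations, and Theorem 4.6 is deduced from the latter.

### 4.2 Convergence of the algorithm

**Theorem 4.1.** *Assume (H1) and (H2). For every $\beta\in(1/2,\gamma)$,*

$$\theta_n-\theta=o(n^{\beta-\gamma})\quad\text{and}\quad\bar\theta_n-\theta=o(n^{\beta-1})\quad\text{w.p.1}.$$

*In particular, w.p.1 both $\{\theta_n\}$ and $\{\bar\theta_n\}$ are bounded and converge to $\theta$.*

We first record two elementary facts.

**Lemma 4.2.** *Let $z_n,u_n\ge0$ satisfy $z_{n+1}\le(1-cn^{-\gamma})z_n+n^{-\gamma}u_n$ for all large $n$. If $0<b_n\uparrow\infty$ and $u_n=o(b_n)$, then $z_n=o(b_n)$.*

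*Proof.* Fix $\varepsilon>0$. From some index $N$ on, $z_{n+1}$ is at most a convex combination of $z_n$ and $u_n/c$, and $u_n/c\le\varepsilon b_n$. By induction, $z_n\le\max(z_N,\varepsilon b_n)$ for $n\ge N$. □

**Lemma 4.3.** *Let $\{D_n\}$ be matrix-valued martingale differences for $\{\mathcal F_n\}$ with $\sup_nE|D_n|^2<\infty$. Let the vectors $X_n$ and scalars $b_n$ be $\mathcal F_{n-1}$-measurable. Suppose that w.p.1, $0<b_n\uparrow\infty$ and $|X_n|/b_n=O(n^{-\rho})$, where $\rho>1/2$. Then $\sum_{i\le n}D_iX_i=o(b_n)$ w.p.1.*

*Proof.* Replacing $X_i$ by $X_i1_{\{|X_i|\le b_i\}}$ changes finitely many terms w.p.1. We may therefore assume that the martingale $\sum_{i\le n}D_iX_i/b_i$ is square integrable. The series $\sum_ii^{-2\rho}E_{i-1}|D_i|^2$ has finite mean, so

$$\sum_iE_{i-1}|D_iX_i/b_i|^2<\infty\quad\text{w.p.1}.$$

A square-integrable martingale converges almost surely on the event where its conditional variances are summable [15, Theorem 2.17]. Kronecker's lemma finishes the proof. □

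Next we separate the martingale part of the noise. Define

$$g_n=\sum_{j=0}^{m-1}E_{n-1}\xi_{n+j},\qquad G_n=\sum_{j=0}^{m-1}E_{n-1}A_{n+j},$$

with empty sums equal to zero. Define $d_n$ and $D_n$ by

$$\xi_n=d_n+g_n-g_{n+1},\qquad A_n=D_n+G_n-G_{n+1}. \tag{4.1}$$

These four sequences are stationary and square integrable, and $d_n,D_n$ are $\mathcal F_n$-measurable. By (H2), $E_{n-1}d_n=E_{n-1}\xi_{n+m}=0$, and likewise $E_{n-1}D_n=0$. Put $U_n=\sum_{i=1}^nd_i$. Lemma 4.3 with $X_n=1$ gives

$$U_n=o(n^\rho)\quad\text{w.p.1, for every }\rho>1/2. \tag{4.2}$$

We shall also use the fact that an identically distributed, square-integrable sequence $\{h_n\}$ satisfies $h_n=o(\sqrt n)$ w.p.1. Indeed $\sum_nP(|h_n|^2>\varepsilon n)<\infty$ for each $\varepsilon>0$, and the Borel–Cantelli lemma applies.

**Lemma 4.4.** *Under (H1) and (H2),*

$$Y_n=U_n-\sum_{i=1}^nD_ix_i+o(\sqrt n\,w_n)\quad\text{w.p.1}.$$

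*Proof.* By (4.1) and summation by parts, the remainder equals

$$g_1-g_{n+1}-G_1x_1+G_{n+1}x_n-\sum_{i=1}^{n-1}G_{i+1}(x_{i+1}-x_i).$$

The first four terms are $o(\sqrt n\,w_n)$ by the fact just noted. By (3.5), the sum has norm at most

$$w_n\sum_{i\le n}i^{-\gamma}|G_{i+1}|L_i.$$

The variables $|G_{i+1}|L_i$ have a common finite mean by the Cauchy–Schwarz inequality. Since $\gamma>1/2$, the series $\sum_ii^{-\gamma-1/2}|G_{i+1}|L_i$ converges w.p.1. Kronecker's lemma gives $\sum_{i\le n}i^{-\gamma}|G_{i+1}|L_i=o(\sqrt n)$. □

*Proof of Theorem 4.1.* All statements in this proof hold w.p.1. Lemma 4.3, with $X_n=x_n$ and $b_n=n^\beta w_n$, gives $\sum_{i\le n}D_ix_i=o(n^\beta w_n)$. Hence, by (4.2) and Lemma 4.4,

$$Y_n=o(n^\beta w_n).$$

By (3.3), (3.4) and Lemma 4.2, also $T_n=o(n^\beta w_n)$. Substitution in (3.2) yields

$$x_{n+1}=o(n^{\beta-\gamma}w_n).$$

As $\beta<\gamma$, we have $|x_{n+1}|\le w_n$ for all large $n$. Thus $w_n$ is eventually constant, and the estimates for $x_{n+1}$ and $T_n$ become the two assertions. □

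### 4.3 Asymptotic equivalence

**Proposition 4.5.** *Under (H1) and (H2),*

$$\sqrt n(\bar\theta_n-\theta)-\frac{R^{-1}}{\sqrt n}\sum_{i=1}^n\xi_i\longrightarrow0\quad\text{in probability}.$$

*Proof.* Fix $\beta\in(1/2,\gamma)$. By Theorem 4.1, Lemma 4.3 now applies with $X_n=x_n$, $b_n=\sqrt n$ and $\rho=1/2+\gamma-\beta$. Since $w_n$ is bounded w.p.1, Lemma 4.4 gives

$$Y_n-U_n=o(\sqrt n)\quad\text{w.p.1}. \tag{4.3}$$

Define $Z_1=0$ and $Z_{n+1}=P_nZ_n+d_{n+1}$. The two terms on the right are orthogonal in $L^2$, so for large $n$,

$$E|Z_{n+1}|^2\le(1-cn^{-\gamma})E|Z_n|^2+E|d_1|^2.$$

Lemma 4.2, with $u_n=n^\gamma E|d_1|^2$ and $b_n=n$, shows that $E|Z_n|^2=o(n)$.

Now put $V_n=RT_n-U_n+Z_n$. By (3.3),

$$V_{n+1}=P_nV_n+n^{-\gamma}\big[R(Y_n-U_n)+n^{\gamma-1}U_n\big].$$

The bracket is $o(\sqrt n)$ w.p.1, by (4.3) and by (4.2) with $\rho=3/2-\gamma$. Hence $V_n=o(\sqrt n)$ w.p.1, by (3.4) and Lemma 4.2. Finally,

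$$RT_n-\sum_{i=1}^n\xi_i=V_n-Z_n-g_1+g_{n+1}.$$

Divided by $\sqrt n$, each term on the right tends to zero in probability. Since $T_n=n(\bar\theta_n-\theta)$, the proposition follows. □

### 4.4 Limiting distribution

Let $\mathcal I$ be the invariant $\sigma$-algebra of the signals, and put

$$Q=E(d_1d_1'\mid\mathcal I),\qquad \Sigma_0=E\xi_1\xi_1'+\sum_{i=2}^{m+1}\big(E\xi_1\xi_i'+E\xi_i\xi_1'\big). \tag{4.4}$$

**Theorem 4.6.** *Assume (H1) and (H2). Then $EQ=\Sigma_0$, and $\sqrt n(\bar\theta_n-\theta)$ converges in distribution to $R^{-1}Q^{1/2}\zeta$, where $\zeta$ is a standard normal vector independent of $Q$. The convergence*

$$\sqrt n(\bar\theta_n-\theta)\Longrightarrow N(0,R^{-1}\Sigma_0R^{-1}) \tag{4.5}$$

*holds if and only if $Q=\Sigma_0$ w.p.1. In particular, it holds when the signals are ergodic, and hence when they are $m$-dependent.*

*Proof.* By (H2), $\xi_i$ and $\xi_j$ are uncorrelated for $|i-j|>m$. The covariance of $n^{-1/2}\sum_{i\le n}\xi_i$ therefore tends to $\Sigma_0$. The difference $\sum_{i\le n}\xi_i-U_n=g_1-g_{n+1}$ is bounded in $L^2$, so $EQ=Ed_1d_1'=\Sigma_0$. By Proposition 4.5, it remains to find the limit law of $U_n/\sqrt n$.

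We use the martingale central limit theorem in the following form [15, Theorem 3.2]. Let $X_{ni}$, $1\le i\le n$, be square-integrable martingale differences for a fixed filtration. Suppose that $\max_i|X_{ni}|\to0$ and $\sum_iX_{ni}^2\to\eta^2<\infty$ in probability, and that $E\max_iX_{ni}^2$ is bounded. Then $E\exp(\mathrm i\sum_iX_{ni})\to E\exp(-\eta^2/2)$.

Fix $t\in\mathbb R^r$ and take $X_{ni}=t'd_i/\sqrt n$. The maximum tends to zero because $d_n=o(\sqrt n)$ w.p.1, and its second moment is at most $E(t'd_1)^2$. The ergodic theorem gives $\sum_iX_{ni}^2\to t'Qt$. Therefore

$$E\exp(\mathrm i\,t'U_n/\sqrt n)\longrightarrow E\exp(-t'Qt/2),$$

which is the characteristic function of $Q^{1/2}\zeta$. By strict Jensen's inequality, this equals $\exp(-t'\Sigma_0t/2)$ for all $t$ exactly when $Q=\Sigma_0$ w.p.1. For ergodic signals $\mathcal I$ is trivial, so $Q=EQ=\Sigma_0$. □

## 5 Further discussion

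### 5.1 Comparison with the original statement

Theorem 4.1 and Proposition 4.5 give the convergence and asymptotic equivalence results of [1] under (A1) and (A2), with no added hypothesis. The extra $\delta$ in the moment condition is not needed. Theorem 4.6 gives the limit theorem of [1], whose printed statement needs two corrections. In the examples below, $r=1$, $\varphi_n=1$, and the $\epsilon_n$ are independent symmetric signs.

*Ergodicity.* The argument in [1, Section 4.4] treats the signals as $m$-dependent, and hence ergodic, but (A1) and (A2) alone do not imply this. Take $y_n=\sigma\epsilon_n$, where $\sigma$ is uniform on $\{1,2\}$ and independent of the signs. Both conditions hold with $m=0$. However, $Q=\sigma^2$ is not constant, so (4.5) fails. Theorem 4.6 establishes (4.5) in every case covered by (A1) and (A2) in which it is true, and identifies the limit in the other cases.

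*The covariance.* In [1] the sums defining $\Sigma_0$ stop at $m$. They should stop at $m+1$, as in (4.4). For $y_n=\epsilon_n+\epsilon_{n-1}$ and $m=1$, the limiting variance is $4$, whereas the printed formula gives $2$.

The mean-square estimate and tightness statement in [1, Proposition 4.2] serve there as tools for the limit theorem. We neither use nor prove them. Nor do we treat Algorithm I or the extensions outlined in [1, Section 5].

### 5.2 More general signals

Condition (H2) was used only to construct (4.1) and to identify $\Sigma_0$. It can be replaced by Gordin's condition

$$\sum_{j\ge1}\Big[(E|E_0A_j|^2)^{1/2}+(E|E_0\xi_j|^2)^{1/2}\Big]<\infty.$$

With $m=\infty$, the series defining $g_n$ and $G_n$ then converge in $L^2$, and $d_n,D_n$ are again martingale differences. The series for $\Sigma_0$ converges absolutely, because

$$|E\xi_0\xi_j'|\le(E|\xi_0|^2)^{1/2}(E|E_0\xi_j|^2)^{1/2}.$$

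The remaining arguments are unchanged. Thus Theorem 4.1, Proposition 4.5 and Theorem 4.6 hold under (H1) and this condition.
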